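\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}
\newcommand{\fin}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{A Short Proof of Consistency for the Number of Components in a Mixture of Nonlinear Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized likelihood is the usual way to choose the number of components in a mixture of autoregressive models, such as multilayer perceptrons. Olteanu and Rynkiewicz (2008) derive its consistency from a bracketing condition on the generalized scores, through a functional central limit theorem for mixing sequences. We give a short, self-contained proof. Each score is approximated from above by a decreasing sequence, so that only lower deviations of nonnegative functions have to be controlled. The statement itself needs a correction. For arbitrary models and arbitrarily slow penalties, brackets must be measured in the norm of that limit theorem. The printed $L_2$ hypothesis is enough for perceptrons with any admissible penalty, and for BIC in any model. An example shows that it is not enough in general.
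\end{abstract}

\section{Introduction}

A time series which changes regime can be described by several regression functions, one of which is drawn at random at each date. The number of regimes must then be estimated. A model with too many regimes is not identifiable, and the main task is to bound the likelihood that it gains over the true one.

Keribin (2000) treated this question for mixtures of densities. Gassiat (2002) reduced it, by an elementary inequality, to a bound on the empirical process of the generalized scores. Olteanu and Rynkiewicz (2008, Theorem 1) carried her method over to nonlinear autoregressions; see also their paper of 2012. Later results have different scopes. Gassiat and van Handel (2013) consider independent data, Nguyen and Nguyen (2025) independent data and penalties larger than $\log n$, and Mendes (2026) least squares.

The hard part of the proof of Olteanu and Rynkiewicz is the invariance principle of Doukhan, Massart and Rio (1995), which they quote. It rests on coupling, Bernstein's inequality and the chaining of Ossiander (1987), in which each link is truncated at its own level. Pollard (2002) explains this adaptive truncation, which is still the method of Dedecker et al.\ (2026).

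In this paper we do without these tools. If a score is approached by \emph{decreasing} upper brackets, it equals the first of them minus a sum of nonnegative functions. Its empirical mean can be too large only if theirs are too small, and large values of a nonnegative function cannot cause this. We do not know an earlier use of this monotone chain. The other ingredients are classical: chaining, Bernstein's blocks, the light lower tail of nonnegative sums (see Maurer, 2003), the covariance inequality of Rio (1993) and Gassiat's bound on the logarithm. The resulting inequality excludes overestimation and underestimation together, so no Glivenko--Cantelli theorem is needed either.

One point of the original statement must be corrected. Its entropy hypothesis is written in $L_2$, whereas the theorem of Doukhan, Massart and Rio requires a stronger norm $\Vert\cdot\Vert_{2,\beta}$. With that norm we prove the whole theorem. With the $L_2$ norm we prove it for bounded regression functions, and also for penalties at least of BIC size. With the $L_2$ norm and neither restriction, the statement is false.

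Section 2 contains the theorem and its proof, and Section 3 the variance bound used for perceptrons. Section 4 gives the counterexample, which plays no part in the proof. We close with some remaining questions.

\section{Consistency of the penalized-likelihood estimate in a mixture of nonlinear autoregressive models}

\head{The model and the criterion}

Let $\Theta\subset\mathbb R^l$ be compact. To each $\theta\in\Theta$ correspond a regression function $F_\theta$ and a centered Gaussian density $f_\theta$. We observe $Y_0,\dots,Y_n$ from
\begin{equation}\label{model}
Y_t=F^0_{X_t}(Y_{t-1})+\varepsilon_{X_t}(t),
\end{equation}
where
\begin{itemize}
\item the regimes $X_t$ are iid with law $\pi^0$ on $\{1,\dots,p_0\}$;
\item $F_i^0=F_{\theta_i^0}$ is continuous and $|F_i^0(y)|\le a_i^0|y|+b_i^0$;
\item the noises $\varepsilon_i(t)$ have density $f_{\theta_i^0}$ and are independent of the regimes and of the past.
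\end{itemize}

Fix $\eta>0$ and an integer $P$. For $p\le P$, let $\mathcal G_p$ be the set of transition densities
\[
g(y_1,y_2)=\sum_{i=1}^p\pi_if_{\theta_i}\big(y_2-F_{\theta_i}(y_1)\big),\qquad
\theta_i\in\Theta,\quad\pi_i\ge\eta,\quad\sum_i\pi_i=1.
\]
Densities which agree almost everywhere are identified. The true one is $g^0$, and $p_0$ is the least $p$ with $g^0\in\mathcal G_p$. With $Z_t=(Y_{t-1},Y_t)$, the estimate $\hat p$ is any maximizer over $p\le P$ of
\[
T_n(p)=\sup_{g\in\mathcal G_p}l_n(g)-a_n(p),\qquad l_n(g)=\sum_{t=1}^n\log g(Z_t).
\]

\head{Scores and brackets}

Let $\mu$ be the stationary law of $Z_t$. We write $x_\pm=\max(\pm x,0)$ and
\[
\mu_nf=\frac1n\sum_{t=1}^nf(Z_t),\qquad\nu_nf=\sqrt n\,(\mu_nf-\mu f).
\]
The class $\mathcal S$ of generalized scores consists of the functions
\[
s_g=\frac{g/g^0-1}{r_g},\qquad r_g=\Vert g/g^0-1\Vert_2,\qquad g\in\bigcup_{p\le P}\mathcal G_p,\quad g\ne g^0,
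\]
where $\Vert\cdot\Vert_2$ is the norm of $L_2(\mu)$. They satisfy $\mu s_g=0$ and $\Vert s_g\Vert_2=1$.

Let $\beta_q$ be the $\beta$-mixing coefficients of $(Z_t)$, with $\beta_0=1$. We only use that $|\PP(A\cap B)-\PP(A)\PP(B)|\le\beta_q$ when $A$ depends on the $Z_t$ up to some date and $B$ on those at least $q$ steps later. The norm of Doukhan, Massart and Rio is given by
\[
\Vert f\Vert_{2,\beta}^2=\sum_{q\ge0}\int_0^{\beta_q}Q_f(u)^2\,du\ \ge\ \Vert f\Vert_2^2,
\]
where $Q_f(u)=\inf\{x\ge0:\mu(|f|>x)\le u\}$. For either norm, a bracket of size $\delta$ is a set $\{f:l\le f\le u\}$, with $l,u$ of finite norm and $\Vert u-l\Vert\le\delta$. The entropy $\mathcal H_{[\cdot]}(\delta,\mathcal S,\Vert\cdot\Vert)$ is the logarithm of the least number of such brackets covering $\mathcal S$. The positive constants $c,C$ may change from line to line.

\head{Convergence of the estimate}

We keep the labels of Olteanu and Rynkiewicz for the hypotheses.

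\medskip
\noindent\textbf{\emph{Theorem 1}}: {\itshape Consider the model (\ref{model}) and assume:
\begin{description}
\item[(A1)] $a_n(p)/n\to0$ for all $p$, and $a_n(p)-a_n(p')\to\infty$ for $p>p'$;
\item[(A3)] $\theta\mapsto f_\theta(y_2-F_\theta(y_1))$ is continuous for all $(y_1,y_2)$;
\item[(A4)] $(Y_t)$ is strictly stationary and geometrically $\beta$-mixing, every $r_g$ is finite, and $\mathcal H_{[\cdot]}(\delta,\mathcal S,\Vert\cdot\Vert)=O(|\log\delta|)$ as $\delta\to0$.
\end{description}
Then $\PP(\hat p=p_0)\to1$ in each of the following cases:
\begin{description}
\item[(i)] the norm in (A4) is $\Vert\cdot\Vert_{2,\beta}$;
\item[(ii)] it is $\Vert\cdot\Vert_2$, and the functions $F_i^0$ are bounded;
\item[(iii)] it is $\Vert\cdot\Vert_2$, and $\liminf_n\,(a_n(p)-a_n(p_0))/\log n>0$ for $p>p_0$.
\end{description}}

The original theorem has further hypotheses, which we do not use. Its (A2) says that $g=g^0$ only if $\sum_i\pi_i\delta_{\theta_i}=\sum_i\pi_i^0\delta_{\theta_i^0}$. Its (A3) also asks for an integrable bound on $|\log g|$. Its (HS) is the condition $\sum_i\pi_i^0(a_i^0)^s<1$. By Yao and Attali (2000), (HS) with $s\ge1$ gives a stationary solution of (\ref{model}) which has a moment of order $s$ and is geometrically ergodic, hence geometrically $\beta$-mixing. The label (HC) is left undefined there, and we read it as the compactness of $\Theta$.

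\head{Proof of Theorem 1}

We start with the variance of $\nu_mf$. If $U,V\ge0$ are square integrable and depend on stretches of $(Z_t)$ which are $q$ steps apart, then
\begin{align*}
\Cov(U,V)&=\int_0^\infty\!\!\int_0^\infty\Cov(\one_{U>x},\one_{V>y})\,dx\,dy\\
&\le\int_0^\infty\!\!\int_0^\infty\min\{\beta_q,\PP(U>x),\PP(V>y)\}\,dx\,dy .
\end{align*}
In particular,
\begin{equation}\label{cov}
\Cov(U,V)\le\beta_q\Vert U\Vert_\infty\Vert V\Vert_\infty .
\end{equation}
For $U=f(Z_0)$ and $V=f(Z_q)$, the minimum is $\int_0^{\beta_q}\one_{x<Q_f(u)}\one_{y<Q_f(u)}\,du$, so its double integral is $\int_0^{\beta_q}Q_f^2$. Summing over $q$ gives, in case (i),
\begin{equation}\label{var}
\sup_m\Var(\nu_mf)\le C\Vert f\Vert^2\qquad\text{for all }f\ge0.
\end{equation}
In case (ii), (\ref{var}) is a classical bound, proved in Section 3.

\medskip
\noindent\textbf{\emph{Lemma 1}}: \emph{There are $c,C>0$ such that $\EE e^{-c\nu_nf}\le C$ for every $n$ and every $f\ge0$ with $\mu f\le1$ and $\sup_m\Var(\nu_mf)\le1$.}

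\smallskip
\noindent\emph{Proof.} Choose $c\le1/4$ with $\beta_q\le Ce^{-3cq}$ for all $q$. Let $q=\lceil\sqrt n\rceil$ and cut $\{1,\dots,n\}$ into at most $q$ consecutive blocks $J_i$ of length $q$, the last one possibly shorter. Put
\[
W_i=\frac{2c}{\sqrt n}\sum_{t\in J_i}\big(\mu f-f(Z_t)\big).
\]
Since $f\ge0$, we have $W_i\le2c|J_i|/\sqrt n\le1$. As $e^x\le1+x+x^2$ for $x\le1$, it follows that $\EE e^{W_i}\le1+\EE W_i^2\le e^{|J_i|/n}$. Separating the odd blocks one at a time by (\ref{cov}), we get
\[
\EE\prod_{i\text{ odd}}e^{W_i}\le\prod_{i\text{ odd}}\EE e^{W_i}+q\beta_qe^{2c\sqrt n}\le e+Cqe^{-cq}\le C.
\]
The even blocks obey the same bound. Finally $e^{-c\nu_nf}$ is the geometric mean of the two products, hence at most their average.\fin

\noindent\textbf{\emph{Lemma 2}}: \emph{Let $M_n=\sup_{s\in\mathcal S}(\nu_ns)_+$. Under (A4) and (\ref{var}), $M_n=O_\PP(1)$. Under (A4) alone, with the norm $\Vert\cdot\Vert_2$, $M_n=o_\PP(\sqrt{\log n})$.}

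\smallskip
\noindent\emph{Proof.} For each $k\ge1$, cover $\mathcal S$ by at most $e^{Ck}$ brackets of size $2^{-k}$. Given $s$, choose in each cover a bracket containing $s$, and let $u_k$ be the minimum of the first $k$ upper ends. Then
\[
u_1\ge u_2\ge\dots\ge s,\qquad\Vert u_k-s\Vert\le2^{-k}.
\]
The difference $d_k=u_k-u_{k+1}$ lies between $0$ and $u_k-s$, so $\Vert d_k\Vert\le2^{-k}$. As $s$ varies, $u_k$ and $d_k$ range over sets $\mathcal U_k$ and $\mathcal D_k$ of at most $e^{Ck^2}$ functions. For every $K$,
\[
\nu_ns\le\nu_nu_K+\sqrt n\,2^{-K}=\nu_nu_1-\sum_{k<K}\nu_nd_k+\sqrt n\,2^{-K}.
\]
Letting $K\to\infty$, we obtain
\begin{equation}\label{chain}
M_n\le\max_{u\in\mathcal U_1}|\nu_nu|+\sum_{k\ge1}\max_{d\in\mathcal D_k}(\nu_nd)_- .
\end{equation}
Assume (\ref{var}). Applied to $u_+$ and $u_-$, it shows that the first term has bounded mean. Jensen's inequality and Lemma 1, applied to a small fixed multiple of $2^kd$, give
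\begin{equation}\label{link}
\EE\max_{d\in\mathcal D_k}(\nu_nd)_-\le\frac{2^{-k}}c\log\Big(1+\sum_{d\in\mathcal D_k}\EE e^{-c2^k\nu_nd}\Big)\le Ck^22^{-k}.
\end{equation}
These bounds are summable, which proves the first claim.

For the second, let $n\ge2$, $f\ge0$, $\Vert f\Vert_2\le1$ and $\tilde f=\min(f,\sqrt n)$. Since $\mu(f-\tilde f)\le1/\sqrt n$, we have $-\nu_nf\le1-\nu_n\tilde f$. By (\ref{cov}),
\[
\Var(\nu_m\tilde f)\le2\sum_{q\ge0}\min(1,n\beta_q)\le C\log n.
\]
Lemma 1 therefore gives $\EE\exp(-c\nu_nf/\sqrt{\log n})\le C$, and (\ref{link}) holds with an extra factor $\sqrt{\log n}$. It also gives $\EE|\nu_nf|=2\EE(\nu_nf)_-\le C\sqrt{\log n}$, and so $\EE|\nu_nh|\le C\sqrt{\log n}\,\Vert h\Vert_2$ for all $h\in L_2$. For bounded $h$, $\EE|\nu_nh|=O(1)$ by (\ref{cov}). By density, $\EE|\nu_nh|=o(\sqrt{\log n})$ for each $h\in L_2$. Each term of (\ref{chain}) thus has mean $o(\sqrt{\log n})$, and so has their sum, by dominated convergence.\fin

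We now turn to the likelihood. By (A4), the closure of $\mathcal S$ in $L_2$ is compact. Its elements have mean $0$ and norm $1$, hence a nonzero negative part. So $\Vert s_-\Vert_2\ge3\kappa$ on $\mathcal S$, for some $\kappa>0$. Fix $k$ with $2^{-k}\le\kappa$. Then $s_-\ge(u_k)_-$ and $\Vert(u_k)_-\Vert_2\ge2\kappa$. As $\mathcal U_k$ is finite, the ergodic theorem gives $\inf_s\mu_n(s_-^2)\ge2\kappa^2$ with probability tending to one. Following Gassiat (2002), we apply $\log(1+x)\le x-x_-^2/2$ to $x=r_gs_g$. On the same event, for all $g\ne g^0$,
\begin{equation}\label{key}
l_n(g)-l_n(g^0)\le\sqrt n\,r_g\,\nu_ns_g-\kappa^2nr_g^2 .
\end{equation}
We compare this with $T_n(p_0)\ge l_n(g^0)-a_n(p_0)$.

\smallskip
\emph{Overestimation.} Let $p>p_0$. Maximizing the right side of (\ref{key}) in $r_g$ gives
\[
T_n(p)-T_n(p_0)\le\frac{M_n^2}{4\kappa^2}-\big(a_n(p)-a_n(p_0)\big).
\]
By Lemma 2, in each of the three cases, this is negative with probability tending to one.

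\smallskip
\emph{Underestimation.} Let $p<p_0$. By (A3) and Fatou's lemma, $r_g$ is lower semicontinuous on the compact parameter set of $\mathcal G_p$. It does not vanish there, so $r_g\ge r>0$. Since $M_n=o_\PP(\sqrt n)$, (\ref{key}) and (A1) give, with probability tending to one,
\[
T_n(p)-T_n(p_0)\le-\tfrac12\kappa^2r^2n+o(n)<0.
\]
There are finitely many values of $p$, and the theorem follows.\fin

\section{Mixtures of multilayer perceptrons}

A perceptron $F(y)=\alpha_0+\sum_{j=1}^k\alpha_j\tanh(w_{0,j}+w_{1,j}y)$ is bounded, so mixtures of perceptrons come under case (ii). The bound needed there follows from Doeblin's classical splitting.

\medskip
\noindent\textbf{\emph{Proposition 1}}: \emph{If the $F_i^0$ are bounded, then (\ref{var}) holds with the norm $\Vert\cdot\Vert_2$.}

\head{Proof of Proposition 1}

If $|F_1^0|\le b$, then $g^0(y_1,y_2)\ge\pi_1^0\min_{|x|\le b}f_{\theta_1^0}(y_2-x)\ge\alpha\psi(y_2)$ for some $\alpha\in(0,1)$ and some density $\psi$. The series can thus be generated by tossing an independent coin at each date: with probability $\alpha$, $Y_t$ is drawn from $\psi$, and otherwise from $(g^0(Y_{t-1},\cdot)-\alpha\psi)/(1-\alpha)$. For $q\ge1$, let $A$ be the event that $\psi$ is not used at the dates $1,\dots,q-1$. Both $A$ and $f(Z_q)\one_{A^c}$ are independent of $Z_0$. By the Cauchy--Schwarz inequality,
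\[
\Cov(f(Z_0),f(Z_q))=\EE\big[(f(Z_0)-\mu f)\one_Af(Z_q)\big]\le(1-\alpha)^{(q-1)/2}\Vert f\Vert_2^2,
\]
which is summable in $q$.\fin

For perceptrons, the theorem of Olteanu and Rynkiewicz therefore holds exactly as printed, for every penalty satisfying (A1). As in that theorem, the entropy bound is a hypothesis. They discuss it separately, under a linear independence assumption, and we do not revisit that discussion.

\section{An example where $L_2$ brackets are not enough}

\noindent\textbf{\emph{Theorem 2}}: \emph{Let the penalty satisfy (A1) and $a_n(3)-a_n(2)=o(\log n)$. There is a model with $p_0=2$, $P=3$, $\eta=1/3$ and standard Gaussian noise which satisfies (HS), (A2), (A3) with an integrable bound on $|\log g|$, and (A4) with the norm $\Vert\cdot\Vert_2$, but for which $\limsup_n\PP(\hat p\ne2)>0$.}

\medskip
The series will make rare excursions of length about $\log n$, along one of many disjoint tracks. Three components can fit the signs of the noise on one track, and two cannot. Rare long excursions are also the known obstacle to an $L_2$ central limit theorem for geometrically ergodic chains (H\"aggstr\"om, 2005). The proof occupies the rest of this section.

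\subsection{The model}

Let $\lambda=3/2$. Take integers $L_j$, with $L_1$ large and $L_{j+1}\ge10L_j$, and set
\[
n_j=3^{4L_j},\quad R_j=\lambda^{4L_j},\quad\tau_j=4^{-j},\quad b_j=8^{-j}L_j,\quad\gamma_j=(b_j/n_j)^{1/4}.
\]
We choose $L_j$ so large that $b_j\ge\max\{1,a_{n_j}(3)-a_{n_j}(2)\}$. Note that
\begin{equation}\label{scales}
R_j>5^{L_j},\qquad\gamma_j\le2^{-L_j},\qquad\tau_j^2L_j/n_j=2^{-j}\gamma_j^4.
\end{equation}
We call $j$ the level, and omit this index when it is fixed. Constants do not depend on it.

Let $A=\bigcup_j\big([R_j,2R_j]\cup[-R_j,-2^{-L_j}R_j]\big)$ and $\chi(y)=(1-\mathrm{dist}(y,A))_+$. The true model has noise $\varepsilon_t\sim\mathcal N(0,1)$, weights $\pi^0=(2/3,1/3)$, and
\[
F_1^0(y)=-\tfrac12|y|\chi(y),\qquad
F_2^0(y)=\begin{cases}\lambda y,&y\ge0,\\F_1^0(y),&y\le0.\end{cases}
\]
Since $\frac23\cdot\frac14+\frac13\cdot\frac94<1$, (HS) holds with $s=2$. We use the stationary solution and claim that, at each level,
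\begin{equation}\label{mass}
\PP(Y_0\le-2^{-L}R)\le CL/n.
\end{equation}

Indeed, $(Y_t)_+\le\lambda(Y_{t-1})_+\one_{X_t=2}+|\varepsilon_t|$. If the run of regime 2 ending at date $0$ has length $N$, then $(Y_0)_+\le\sum_{i=0}^N\lambda^i|\varepsilon_{-i}|$. Using third moments given $N$, and $\lambda^3>3$, we get
\[
\PP(Y_0\ge\lambda^k)\le\sum_{N\ge0}3^{-N}\min\{1,C\lambda^{3(N-k)}\}\le C3^{-k}.
\]
So $U_t=Y_t\one_{Y_t\ge R/\lambda}$ satisfies $\PP(U_t\ne0)\le C/n$ and $\EE U_t\le CR/n$. With $R_0=0$, we also have $(Y_t)_-\le\frac12\big((Y_{t-1})_-+U_{t-1}+3R_{j-1}\big)+|\varepsilon_t|$, whence
\[
(Y_0)_-\le3R_{j-1}+\sum_{i\ge1}2^{-i}U_{-i}+\sum_{i\ge0}2^{-i}|\varepsilon_{-i}|.
\]
Put $x=2^{-L}R/3\ge2^L$. The first term is less than $x$. The second reaches $x$ with probability at most $L\,\PP(U_0\ne0)+2^{-L}\EE U_0/x\le CL/n$. The third does so with probability at most $Cx^{-7}\le C/n$. This proves (\ref{mass}).

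Cut $[R,\lambda R]$ into $2^{L+1}$ equal open intervals. The \emph{track} of such an interval $I$ is the union of the $L$ \emph{cells} $-2^{-i}I$, $1\le i\le L$. All cells, at all levels, are disjoint, and their lengths are at least $(5/4)^L/4$. We keep only the $2^L$ tracks of least stationary probability. By (\ref{mass}), each has probability at most $CL2^{-L}/n$.

For each track and each choice of $L$ signs, fix a continuous function $\sigma$, with $|\sigma|\le1$, which vanishes off the track and equals the chosen sign on the middle half of each cell. The possible regression functions are $F_1^0$, $F_2^0$ and the \emph{perturbed} functions
\[
F_1^0\pm\gamma_j+\tau_j\sigma,\qquad\sigma\text{ of level }j\ge j_0,
\]
where $j_0$ is fixed below. There are $2\cdot4^{L_j}$ of these at level $j$, and they converge uniformly to $F_1^0$. Index them by $1,\frac12,\frac13,\dots$, and index $F_1^0,F_2^0$ by $0,-1$. Then $\Theta$ is compact and (A3) holds, with the integrable bound $|\log g|\le C(1+y_1^2+y_2^2)$.

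\subsection{Verification of the hypotheses}

\textbf{Hypothesis (A2)}: Let $\varphi$ be the standard Gaussian density, $\xi=y_2-F_1^0(y_1)$ and $\varphi_i=\varphi(y_2-F_i^0(y_1))$. The functions
\[
(\varphi_1-\varphi_2)/g^0,\qquad\varphi'(\xi)/g^0,\qquad\varphi''(\xi)/g^0
\]
are linearly independent in $L_2(\mu)$, because $\mu$ has a positive density and $\varphi_2/\varphi_1$ is a nonconstant exponential in $\xi$ when $y_1>0$. Let $\mathcal V$ be their span. The function $w=e^{2|\xi|}\varphi_1/g^0$ satisfies $\EE[w(Z_1)^2\mid Y_0]\le C$, and $|\varphi^{(k)}(\xi-h)|\le Cwg^0$ for $k\le3$ and $|h|\le1$.

Suppose that $g$ gives total weight $\pi_*$ to $F_2^0$, and weights $\pi_i$ to perturbed functions $F_1^0+h_i+\tau_{j_i}\sigma_i$, where $h_i=\pm\gamma_{j_i}$. Taylor's formula gives
\begin{equation}\label{taylor}
g/g^0-1=v+\sum_i\pi_i\rho_i,\qquad|\rho_i|\le Cw\big(\gamma_{j_i}^3+\tau_{j_i}|\sigma_i(y_1)|\big).
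\end{equation}
Here $\rho_i$ depends only on the $i$th perturbed function, and $v\in\mathcal V$ has coordinates
\[
\Big(\tfrac13-\pi_*,\ -\sum_i\pi_ih_i,\ \tfrac12\sum_i\pi_ih_i^2\Big).
\]
By (\ref{scales}) and (\ref{mass}), $\Vert\rho_i\Vert_2\le C2^{-j_i/2}\gamma_{j_i}^2$, while the last coordinate gives $\Vert v\Vert_2\ge c\gamma_{j_i}^2$. We fix $j_0$ so large that, for every $g$,
\begin{equation}\label{lower}
r_g\ge\tfrac12\Vert v\Vert_2,\qquad\text{and hence}\qquad r_g\ge c\gamma_{j_i}^2\ \text{ for all }i.
\end{equation}
Thus $g=g^0$ only if $g$ has no perturbed component and $\pi_*=1/3$.

\medskip
\noindent\textbf{Hypothesis (A4)}: Let $0<\delta<1$ and $K=\lceil\delta^{-2}\rceil$. Call level $j$ high if $2^{L_j}\ge K$; then $\gamma_j\le\delta$. Divide the tracks of each high level into $K$ groups of at most $2^{L_j+1}/K$ tracks, and put
\[
E_k=\sum_{j\text{ high}}\tau_j\gamma_j^{-2}\,\one\{y_1\text{ lies in group }k\text{ of level }j\},\qquad1\le k\le K.
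\]
By (\ref{scales}), $\Vert E_k\Vert_2^2\le C\sum_j2^{-j}/K\le C\delta^2$. By (\ref{taylor}) and (\ref{lower}), each high-level term $\pi_i\rho_i/r_g$ of $s_g$ is bounded in modulus by one of the $K$ functions $Cw(\delta+E_k)$, whose norms are at most $C\delta$.

The rest of $s_g$ has norm at most $C$. It lies in the span of $\mathcal V$ and of at most three of the $O(K^2)$ remainders $\rho$ from the other levels. This gives $O(K^6)$ spaces of continuous functions, each of dimension at most six. In each, rounding the coordinates in an orthonormal basis covers the ball of radius $C$ by $O(\delta^{-6})$ brackets of size $C\delta$. So $O(K^3K^6\delta^{-6})=O(\delta^{-24})$ brackets of size $C\delta$ cover $\mathcal S$.

In particular, (\ref{key}) and the second claim of Lemma 2 apply to this model.

\subsection{Comparison of the likelihoods}

We take $n=n_j$ and let $j\to\infty$.

\medskip
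\noindent\textbf{Two components}: Suppose that $g\in\mathcal G_2$ has a perturbed component of level at most $j$. If its other component is $F_2^0$, the second coordinate of $v$ has modulus at least $\gamma_j/3$. If not, the first coordinate is $1/3$. So $r_g\ge c\gamma_j\ge cn^{-1/4}$. By (\ref{key}) and Lemma 2, all such $g$ satisfy $l_n(g)\le l_n(g^0)$ with probability tending to one.

Consider the remaining $g\in\mathcal G_2$. By (\ref{mass}), the sample avoids all tracks of level above $j$ with probability tending to one. Replacing the perturbed components by $F_1^0$ then changes $l_n(g)$ by at most $\gamma_{j+1}\sum_t(|\xi(Z_t)|+1)=o_\PP(1)$. The resulting densities have only two scores, $s$ and $-s$. The $s(Z_t)$ are martingale differences, so $\Var(\nu_ns)=1$. Hence (\ref{key}) gives
\begin{equation}\label{two}
\sup_{g\in\mathcal G_2}l_n(g)-l_n(g^0)=O_\PP(1).
\end{equation}

\noindent\textbf{A long excursion}: Say that a cycle starts at date $t$ if $F^0_{X_t}(Y_{t-1})=0$, so that $Y_t=\varepsilon_t$. This event has positive probability, and the successive cycles are iid. By Kac's formula, their mean length $\ell$ is finite, and a cycle visits a set $B$ on average $\ell\,\PP(Y_0\in B)$ times.

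Put $m=4L$. For a cycle started at date $0$, consider three independent events:
\begin{itemize}
\item $X_1=\dots=X_m=2$ and $X_{m+1}=1$. This has probability $2/(3n)$.
\item $\sum_{i=1}^m\lambda^{-i}|\varepsilon_i|\le1/4$, and $R\sum_{i=0}^m\lambda^{-i}\varepsilon_i$ lies in the middle third of an interval $I$ whose track was kept. This has probability at least $c$. Indeed the first condition does, and given $\varepsilon_1,\dots,\varepsilon_m$ satisfying it, the second asks $\varepsilon_0$ to lie in a subset of $[3/4,7/4]$ of measure $1/12$.
\item $|\varepsilon_{m+i}|\le L$ for $1\le i\le L+1$, and $\sum_{i=2}^{L+1}|\varepsilon_{m+i}|\ge L/2$. This has probability tending to one.
\end{itemize}
When all three occur, the series stays positive until date $m$, and $Y_m=R\sum_{i=0}^m\lambda^{-i}\varepsilon_i$. Then $|Y_{m+i}+2^{-i}Y_m|\le2L$ for $1\le i\le L+1$, by induction. Finally $\chi(Y_{m+L+1})=0$, so the cycle ends. Thus, with probability at least $c/n$, a cycle is \emph{good}: it visits each cell of some track exactly once, in the middle half, and the $L$ noises following these visits have moduli at most $L$, with sum at least $L/2$.

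One of the first $\lfloor n/(2\ell)\rfloor$ cycles is therefore good with probability at least $c$. With probability tending to one, these cycles end before date $n$, and the initial incomplete cycle avoids the tracks of level $j$. The probability that two of the first $n+1$ cycles meet the same track of level $j$ is at most $Cn^22^L(L2^{-L}/n)^2\to0$. So there is an event $\Omega_j$, of probability at least $c$, on which the sample contains a good cycle and no other visit to its track.

\medskip
\noindent\textbf{Three components}: On $\Omega_j$, let $\sigma$ carry the signs of the $L$ noises along that track. Let $g\in\mathcal G_3$ have the components $F_1^0+\gamma+\tau\sigma$, $F_1^0-\gamma+\tau\sigma$ and $F_2^0$. Let $\bar g$ be the same mixture with $\sigma$ replaced by $0$. Their likelihoods differ only at the $L$ visits. There $F_1^0=F_2^0$, and if $\varepsilon$ is the next noise,
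\[
\log(g/g^0)\ge\tfrac23\tau|\varepsilon|-\tfrac13(\tau^2+\gamma^2),\qquad\log(\bar g/g^0)\le\gamma|\varepsilon|\le\gamma L,
\]
the first by concavity of the logarithm. For large $j$, this gives $l_n(g)-l_n(\bar g)\ge\tau L/4=2^jb_j/4$.

The function $\zeta=\bar g/g^0-1$ is not random. It satisfies $\zeta\ge e^{-\gamma^2/2}-1\ge-1/2$, so $\log(1+\zeta)\ge\zeta-\zeta^2$. The two shifts cancel to first order, so $n\Vert\zeta\Vert_2^2\le Cn\gamma^4=Cb_j$. Since the $\zeta(Z_t)$ are martingale differences and $b_j\ge1$, we get $l_n(\bar g)-l_n(g^0)\ge-O_\PP(b_j)$. With (\ref{two}) and the choice of $b_j$, we conclude that on $\Omega_j$
\[
T_n(3)-T_n(2)\ge b_j\big(2^j/4-O_\PP(1)\big).
\]
Hence $\liminf_j\PP(\hat p\ne2)>0$ along $n=n_j$.\fin

\section{Conclusion and future work}

Consistency of the estimated number of components follows from a one-sided exponential bound, a decreasing chain of brackets and the quadratic inequality (\ref{key}). With $L_2$ brackets alone, $\log n$ is the order of penalty needed to cover every model, so BIC is always sufficient. Two questions seem natural. The first is to describe the unbounded regression functions for which $L_2$ brackets allow every diverging penalty. The second concerns gated experts. Lemmas 1 and 2 and inequality (\ref{key}) never use that the weights are constant, so the work left there is to establish (A4).

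\end{document}
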